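\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title{Optimal Barrier Parameters of Higher-Order Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$th order cones of Ding and Lim pass from LP at $k=1$ to SDP at $k=d$, and at both ends the optimal parameter of a self-concordant barrier is $d$. We ask what it is in between. For the cone of $d\times d$ matrices of factor width at most $k$ over $\R$, $\mathbb{C}$, or $\mathbb{H}$, we show that it is $M-O(\sqrt M)$, uniformly in $k$, where $M$ is the smaller of $\binom dk+k-1$ and the dimension of the cone. Over $\R$ the parameter is therefore asymptotic to $d^2/2$ for all $2\le k\le d-2$, and falls to about $2d$ at $k=d-1$. For scaled diagonally dominant matrices it is exactly $\binom d2+1$, attained by a closed-form barrier on the dual cone. We also find the exact parameters of the block factor-width-two cones and of the higher-order cones induced by copositive matrices, completely positive matrices, and symmetric norms.
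\end{abstract}
\maketitle

\section{Introduction}

Given a higher-order cone in the sense of Ding and Lim \cite{DL}, we will determine how small the parameter of a self-concordant barrier on it can be. A barrier with parameter $\theta$ gives an interior point method with $O(\sqrt\theta\log(1/\epsilon))$ iterations, so the optimal parameter $\nu(K)$ of a cone $K$ is a natural way to compare the levels of a hierarchy. The main example is the $k$th order cone $(\psd d)_k$ of sums of positive semidefinite matrices, each supported on a $k\times k$ principal submatrix. The barrier constructed for it in \cite{DL} has parameter $k\binom dk$, as does the product barrier in the later algorithms of \cite{RS,KdK}. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, over each of $\R$, $\mathbb{C}$, $\mathbb{H}$ and for all $1\le k\le d$,
\[
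M-C\sqrt M\le\nu\bigl((\psd d)_k\bigr)\le M,\qquad M\coloneqq\min\Bigl\{\binom dk+k-1,\ \dim_\R\Sym^d\Bigr\}.
\]
\end{theorem}

The value $\binom dk+k-1$ comes from an explicit barrier, given in \eqref{eq:barrier}, that needs only the Cholesky factorizations already needed in \cite{DL}. Over $\R$ we will show more precisely that the optimal parameter is:
\begin{enumerate}[\upshape (i)]
\item exactly $\binom d2+1$ for $k=2$, with an exact formula for all block and sparse variants;
\item between $\binom d2+1$ and $\binom d2+d$ for $3\le k\le d-2$;
\item between $2d-\sqrt{2d}$ and $2d-2$ for $k=d-1$;
\item at least $d$ for any index set of principal submatrices covering the diagonal, with equality exactly when the index set is acyclic;
\item exactly $\binom{d+1}2$ for the copositive and completely positive cones of every order $k\ge2$;
\item exactly $d$ for every intermediate cone induced by the second-order cone in $\R^d$, or by the cone of any other symmetric norm.
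\end{enumerate}
We do not determine the lower-order terms in (ii) and (iii).

Optimal parameters are known for homogeneous cones \cite{GT}, the $\ell_1$ and $\ell_\infty$ norm cones \cite{Hil13}, and the three-dimensional power cone \cite{ZFD}; see \cite{PH} for recent lower bounds. The bound $\nu(K)\le\dim K$ is due to Hildebrand and Fox \cite{Hil14,Fox}, and for spectrahedra Song and Zhang \cite{SZ} match it up to logarithmic factors with a computable barrier. Theorem~\ref{thm:main} says that this general bound is asymptotically sharp for $3\le k\le d-3$, and too large by a factor of order $d$ for $k=d-1$. The classical lower bound of \cite[Proposition~2.3.6]{NN} gives $d$ on the diagonal section, and $\binom d2$ when $k=2$, since the dual cone then has a cube as a section. We know of no other earlier lower bounds for these cones. The related question of how many rank-one terms a matrix in $(\psd d)_k$ needs is studied in \cite{JMP}.

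\subsection*{Notations}
We let $\F$ be $\R$, $\mathbb{C}$, or $\mathbb{H}$, and $\beta\coloneqq\dim_\R\F$. The space $\Sym^d$ of Hermitian matrices over $\F$ has real dimension $d+\beta\binom d2$ and inner product $\operatorname{Re}\tr(XY)$. A determinant is a product of eigenvalues, and is $1$ for the empty matrix. Schur complements obey the usual rules over $\mathbb{H}$, as one sees by replacing each entry with its real $4\times4$ matrix.

For $S\subseteq[d]\coloneqq\{1,\dots,d\}$, we write $\one_S$ for the indicator vector, $Y_S$ for the principal submatrix, and $\varepsilon_S:\Sym^{|S|}\to\Sym^d$ for padding with zeros. The $k$th order cone induced by $\mathsf K^k\subseteq\Sym^k$ is $\mathsf K^d_k\coloneqq\sum_{|S|=k}\varepsilon_S(\mathsf K^k)$. An \emph{index set} $J$ is a family of nonempty sets with union $[d]$, and
\[
\psd d(J)\coloneqq\sum\nolimits_{S\in J}\varepsilon_S\bigl(\psd{|S|}\bigr).
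\]
This is a proper cone in its span $\Sym^d(J)$, with dual cone $\psd d(J)^*=\{Y\in\Sym^d(J):Y_S\succeq0\text{ for all }S\in J\}$.

\section{Conic independence property}

All our lower bounds come from one property of finite sets of points in a cone. We first fix the terminology for barriers.

\begin{definition}
A \emph{$\theta$-barrier} for a proper cone $K$ is a convex $C^3$ function $f$ on $\interior(K)$ that tends to $+\infty$ at the boundary and satisfies, for all $x\in\interior(K)$, $t>0$, and $h$,
\[
f(tx)=f(x)-\theta\log t,\qquad|f'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad\text{where }\|h\|_x^2\coloneqq f''(x)[h,h].
\]
We write $\nu(K)$ for the infimum of all such $\theta$.
\end{definition}

We use three standard facts from \cite[Chapter~2]{NN}. If $\|h\|_x<1$, then $x+h\in K$. If $p\in K$, then $\|p\|_x\le-f'(x)[p]$. The Fenchel conjugate gives a $\theta$-barrier $y\mapsto f^*(-y)$ for $K^*$. Together with \cite{Hil14,Fox}, the last fact yields
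\begin{equation}\label{eq:dim}
\nu(K^*)=\nu(K)\le\dim K.
\end{equation}

\begin{definition}
Let $K$ be a closed convex cone and $\delta>0$. Points $p_1,\dots,p_r\in K$ are \emph{$\delta$-independent} if
\[
\sum\nolimits_{j\ne i}p_j-\delta p_i\notin K,\qquad i=1,\dots,r.
\]
\end{definition}

These conditions survive small perturbations because $K$ is closed. The next lemma is a special case of a bound of Nesterov \cite[Theorem~4.3.1]{Nes}.

\begin{lemma}\label{lem:indep}
If a proper cone $K$ contains $r$ points that are $\delta$-independent, then $\nu(K)\ge r/(1+\delta)$.
\end{lemma}
\begin{proof}
We may assume that the points are interior. Let $f$ be a $\theta$-barrier and $x=\sum_ip_i$. Since $x-(1+\delta)p_i\notin K$, we have $1/(1+\delta)\le\|p_i\|_x\le-f'(x)[p_i]$. Now sum over $i$ and use $-f'(x)[x]=\theta$.
\end{proof}

For a closed convex cone $P$, let $\ell(P)$ be the largest $r$ for which there is a chain $F_0\subsetneq\dots\subsetneq F_r$ of nonempty faces. This quantity has been used to bound Carath\'eodory numbers \cite{IL} and to rule out lifts \cite{Sau}. Clearly $\ell(P_1\times P_2)\ge\ell(P_1)+\ell(P_2)$. If $P$ is polyhedral, then $\ell(P)$ is its dimension modulo its lineality space.

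\begin{prop}\label{prop:lower}
Let $K$ be a proper cone in a space $E$.
\begin{enumerate}[\upshape (i)]
\item \emph{Chains of faces:} For every subspace $L\subseteq E$, we have $\nu(K)\ge\ell(K\cap L)$.
\item \emph{Polyhedral limits:} Let $\lambda_1,\dots,\lambda_m$ be linear forms on a finite-dimensional space $V$ that span a space of dimension $r$ and are simultaneously positive at some point. Let $\Phi_t:V\to E$ be affine maps such that, for each fixed $h$ and all sufficiently small $t>0$,
\[
\min_a\lambda_a(h)>0\implies\Phi_t(h)\in K,\qquad\min_a\lambda_a(h)<0\implies\Phi_t(h)\notin K.
\]
Then $\nu(K)\ge r$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $0<\delta<1$. We claim that any closed convex cone $P$ contains $\ell(P)$ points that are $\delta$-independent. Take a longest chain of faces, and suppose that $p_1,\dots,p_{i-1}\in F_{i-1}$ are $\delta$-independent in $P$. Choose $z\in F_i\setminus F_{i-1}$ and let $p_i=sz$, with $s>0$ so small that the first $i-1$ conditions still hold. If $\sum_{j<i}p_j-\delta p_i$ were in $P$, then $\delta p_i$ would be a summand of a point of the face $F_{i-1}$, forcing $z\in F_{i-1}$. The claim follows by induction.
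\begin{enumerate}[\upshape (i)]
\item Points that are $\delta$-independent in $K\cap L$ are so in $K$. Apply Lemma~\ref{lem:indep} and let $\delta\to0$.
\item Since $\nu(K)\ge1$, we may assume $r\ge2$. The cone $P=\{h:\min_a\lambda_a(h)\ge0\}$ has $\ell(P)=r$. Take $\delta$-independent points $h_1,\dots,h_r$ in it, perturbed so that all $\lambda_a(h_i)>0$. Let $c=r-1-\delta>0$. For small $t$ we have $\Phi_t(h_i)\in K$ and
\[
\sum\nolimits_{j\ne i}\Phi_t(h_j)-\delta\Phi_t(h_i)=c\,\Phi_t\Bigl(c^{-1}\Bigl(\sum\nolimits_{j\ne i}h_j-\delta h_i\Bigr)\Bigr)\notin K
\]
for every $i$. We conclude as before.\qedhere
\end{enumerate}
\end{proof}

\section{Positive semidefinite cone}

The barrier of \cite{DL} for the dual cone is $-\sum_S\log\det Y_S$. Most of its parameter can be cancelled along a tree, as the following theorem shows. We prove it in Section~\ref{sec:sc}.

\begin{theorem}\label{thm:tree}
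Let $J$ be an index set and $T$ any tree with vertex set $J$. Then
\[
f_T(Y)\coloneqq-\sum_{S\in J}\log\det Y_S+\sum_{SS'\in E(T)}\log\det Y_{S\cap S'}
\]
is an $n_T$-barrier for $\psd d(J)^*$, where $n_T\coloneqq\sum_{S\in J}|S|-\sum_{SS'\in E(T)}|S\cap S'|$.
\end{theorem}

Let $J$ consist of all $k$-subsets. Join each $S\ne[k]$ to the set obtained by replacing $\max S$ with the least element not in $S$. This lowers the sum of the elements, so it defines a tree, and the barrier is
\begin{equation}\label{eq:barrier}
f_T(Y)=-\log\det Y_{[k]}-\sum_{|S|=k,\ S\ne[k]}\log\frac{\det Y_S}{\det Y_{S\setminus\{\max S\}}},\qquad n_T=\binom dk+k-1.
\end{equation}
Thus each block other than the first contributes only its last Cholesky pivot.

For the lower bounds, write $\ell(J)$ for the value of $\ell$ on the \emph{real} cone $\psd d(J)$. For $P\subseteq[d]$, let $J_P$ be the index set on $P$ formed by the nonempty sets $S\cap P$ with $S\in J$.

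\begin{lemma}\label{lem:basic}
Let $J$ be an index set.
\begin{enumerate}[\upshape (i)]
\item If $P_1,\dots,P_s$ partition $[d]$, then $\nu(\psd d(J))\ge\sum_a\ell(J_{P_a})$ over each $\F$.
\item If all members of $J$ have size $k\ge2$, then $\ell(J)\ge1+\dim\operatorname{span}\{\one_S\one_S^\tp:S\in J\}$. In particular, $\ell(J)\ge|J|+1$ when $k=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Real parts, principal submatrices, and padding with zeros all preserve semidefiniteness. So the real block diagonal matrices in $\psd d(J)$ form the product of the real cones of the $J_{P_a}$, and (i) follows from Proposition~\ref{prop:lower}(i).

For (ii), we use the matrix $Y_0=kI-\one\one^\tp$, a multiple of which serves a different purpose in \cite{BDMS}. Each of its $k\times k$ principal submatrices is positive semidefinite with kernel $\R\one$. Hence $Y_0$ exposes the polyhedral face generated by the matrices $\one_S\one_S^\tp$. This face is proper, as it does not contain $e_1e_1^\tp$.
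\end{proof}

We begin with $k=2$, where $(\psd d)_2$ over $\R$ is the cone of scaled diagonally dominant matrices \cite{BCPT,AM}. We treat at the same time the block factor-width-two cones of \cite{ZSP}, with any sparsity pattern. Let $\kappa(G)$ denote the number of components of a graph $G$.

\begin{theorem}\label{thm:two}
Let $B_1,\dots,B_p$ partition $[d]$, with $|B_i|=b_i\ge1$. Let $G$ be a graph on $[p]$ without isolated vertices, and let $J=\{B_i\cup B_j:ij\in E(G)\}$. If $G_t$ is the subgraph induced on $\{i:b_i\ge t\}$, then over each $\F$,
\[
\nu\bigl(\psd d(J)\bigr)=\sum_{t\ge1}\bigl(|E(G_t)|+\kappa(G_t)\bigr),
\]
and this value is attained on the dual cone by some $f_T$. For complete $G$ it equals $\max_ib_i+\sum_{i<j}\min(b_i,b_j)$.
\end{theorem}
\begin{proof}
We first prove the lower bound. For each $t$ and each component $H$ of $G_t$, let $P$ consist of the $t$th elements of the blocks $B_i$ with $i\in H$. These sets partition $[d]$. If $H$ has an edge, the maximal members of $J_P$ correspond to the edges of $H$. Otherwise the cone of $J_P$ is a ray. In both cases $\ell(J_P)\ge|E(H)|+1$, and Lemma~\ref{lem:basic}(i) applies.

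We now choose the tree. For $t\ge1$, let $\Gamma_t$ be the graph on $J$ that joins $S\ne S'$ when $|S\cap S'|\ge t$, i.e., when the two edges of $G$ share a vertex of $G_t$. Working downwards in $t$, choose maximal forests $T_t\subseteq\Gamma_t$ with $T_{t+1}\subseteq T_t$, and extend $T_1$ to a tree $T$ on $J$.

Let $m_s(t)$ count the edges of $G$ with exactly $s$ ends in $G_t$. The edges with no end in $G_t$ are isolated vertices of $\Gamma_t$. The others form one component of $\Gamma_t$ for each component of $G_t$. Thus $|E(T_t)|=m_1(t)+m_2(t)-\kappa(G_t)$. Since
\[
\sum_{S\in J}|S|=\sum_{t\ge1}\bigl(m_1(t)+2m_2(t)\bigr),\qquad\sum_{SS'\in E(T)}|S\cap S'|\ge\sum_{t\ge1}|E(T_t)|,
\]
we get $n_T\le\sum_t(m_2(t)+\kappa(G_t))$, and $m_2(t)=|E(G_t)|$.
\end{proof}

In particular $\nu((\psd d)_2)=\binom d2+1$, and an optimal barrier for the dual cone is
\[
-\log y_{11}-\sum_{i<j}\log\Bigl(y_{jj}-\frac{|y_{ij}|^2}{y_{ii}}\Bigr).
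\]

For larger $k$ we need the following theorem of Gottlieb.

\begin{lemma}[\cite{Got}]\label{lem:got}
If $s\le k\le d-s$, the inclusion matrix of the $s$-subsets of $[d]$ in the $k$-subsets has rank $\binom ds$ over $\R$.
\end{lemma}

\begin{theorem}\label{thm:mid}
If $2\le k\le d-2$, then $\nu((\psd d)_k)\ge\binom d2+1$ over each $\F$. Over $\R$ we also have $\nu((\psd d)_k)\le\binom d2+d$.
\end{theorem}
\begin{proof}
The entries above the diagonal of the matrices $\one_S\one_S^\tp$ form the inclusion matrix with $s=2$. Apply Lemmas~\ref{lem:basic} and~\ref{lem:got}, and \eqref{eq:dim}.
\end{proof}

So blocks that omit just two indices need a parameter at least as large as blocks of size two. With blocks that omit one index, the parameter is linear in $d$.

\begin{theorem}\label{thm:top}
Let $d\ge3$, let $J$ consist of all $(d-1)$-subsets of $[d]$, and let $m$ be the least integer with $\binom{m+1}2>d$. Then over each $\F$,
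\[
2d-\sqrt{2d}\le2d-m+1\le\ell(J)\le\nu\bigl((\psd d)_{d-1}\bigr)\le2d-2.
\]
In particular, \eqref{eq:barrier} is optimal for $k=d-1$ when $d\le5$.
\end{theorem}
\begin{proof}
We have $3\le m\le d$ and $(m-1)^2\le2\binom m2\le2d$. In view of \eqref{eq:barrier} and Lemma~\ref{lem:basic}(i), only the second inequality needs proof.

Let $Q=\diag(1,\dots,1,-1)$ be $m\times m$, and consider the vectors $u=(s,1)$ with $s\in\R^{m-1}$ and $\|s\|_2=1$. They span $\R^m$. A quadratic form that vanishes on all of them is a multiple of $Q$, so the matrices $uu^\tp$ span a space of dimension $\binom{m+1}2-1\ge d$. Starting from a basis of $\R^m$, we can therefore choose $u_i=(s_i,1)$, $i\in[d]$, that span $\R^m$ and for which the $u_iu_i^\tp$ are linearly independent. The map $x\mapsto(u_i^\tp Qx)_{i=1}^d$ identifies $\R^m$ with a subspace $V_m\subseteq\R^d$.

For a subspace $V\subseteq\R^d$, the matrices in the real cone $(\psd d)_{d-1}$ with range in $V$ form a face $F(V)$. It is generated by the $vv^\tp$ such that $v\in V$ has a zero coordinate. Thus $F(V_m)$ is isomorphic to the cone generated by
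\[
\{xx^\tp:x\in\R^m,\ u_i^\tp Qx=0\text{ for some }i\}.
\]
If $u_i^\tp Qx=0$, then $x=(y,s_i^\tp y)$ and $x^\tp Qx=\|y\|_2^2-(s_i^\tp y)^2\ge0$, with equality only for $x\in\R u_i$. So $Q$ exposes the simplicial face generated by the $d$ matrices $u_iu_i^\tp$. This face is proper because $m\ge3$, and hence $\ell(F(V_m))\ge d+1$.

Finally, enlarge $V_m$ to $\R^d$ by adjoining $d-m$ standard basis vectors $e_i$, one at a time. Each step enlarges the face, which acquires $e_ie_i^\tp$. This gives $\ell(J)\ge(d+1)+(d-m)$.
\end{proof}

One might hope that a well-chosen index set gives an inner approximation with a smaller parameter than that of $\psd d$. This never happens. Call $J$ \emph{acyclic} if there is a tree on $J$ in which, for each $i\in[d]$, the sets containing $i$ form a subtree. By \cite{BFMY}, this holds if and only if the graph of pairs covered by $J$ is chordal and each of its cliques lies in a member of $J$. In the real case $\psd d(J)$ is then the cone of all positive semidefinite matrices with that sparsity pattern \cite{AHMR}.

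\begin{theorem}\label{thm:acyclic}
If $J$ is acyclic, then $\nu(\psd d(J))=d$. Otherwise $\nu(\psd d(J))\ge d+1$.
\end{theorem}
\begin{proof}
The partition into singletons gives $\nu\ge d$. If $T$ is a tree as in the definition, each $i\in[d]$ contributes to $n_T$ the number of vertices minus the number of edges of a subtree, so $n_T=d$.

If $J$ is not acyclic, there is a set $P$ that is either a chordless cycle of length at least four or a minimal clique lying in no member of $J$. In the first case the maximal members of $J_P$ are the $|P|$ edges of the cycle. In the second case $|P|\ge3$ and they are all the $(|P|-1)$-subsets of $P$. By Lemma~\ref{lem:basic}(ii) or Theorem~\ref{thm:top}, we have $\ell(J_P)\ge|P|+1$. Now partition $[d]$ into $P$ and singletons.
\end{proof}

\section{Completely positive cone and copositive cone}

In this section $\F=\R$. Let $\mathsf{CP}^k$ be the cone generated by the $xx^\tp$ with $x\in\R^k_+$, and let $\mathsf{COP}^k$ be its dual. Nishijima \cite{Nis} showed that these cones have chains of faces of the greatest length their dimension allows. The same holds throughout their hierarchies, so the parameter does not fall near $k=d$.

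\begin{theorem}
If $2\le k\le d$, then $\nu(\mathsf{CP}^d_k)=\nu(\mathsf{COP}^d_k)=\binom{d+1}2$.
\end{theorem}
\begin{proof}
List the positions $(i,j)$ with $i\le j$, putting the diagonal first for $\mathsf{CP}^d_k$ and last for $\mathsf{COP}^d_k$. Let $F_r$ be the set of matrices in the cone that vanish at all but the first $r$ positions of the list. By \eqref{eq:dim} and Proposition~\ref{prop:lower}(i), it suffices to show that the $F_r$ are distinct faces.

All entries are nonnegative on $\mathsf{CP}^d_k$, so each $F_r$ is a face. The matrices $(e_i+e_j)(e_i+e_j)^\tp$ distinguish them. On $\mathsf{COP}^d_k$ the diagonal entries are nonnegative, and the other entries are nonnegative on the face where the diagonal vanishes. So again each $F_r$ is a face, and the matrices $e_ie_j^\tp+e_je_i^\tp$ distinguish them.
\end{proof}

\section{Symmetric cones}

Over $\mathbb{C}$ and $\mathbb{H}$, the bound in Theorem~\ref{thm:mid} is only about $1/\beta$ of the dimension. By \eqref{eq:barrier} it is still asymptotically correct for $k=2$ and $k=d-2$. For all $k$ in between, the imaginary parts contribute as well.

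\begin{theorem}\label{thm:herm}
If $\F=\mathbb{C}$ or $\mathbb{H}$ and $3\le k\le d-3$, then $\nu((\psd d)_k)\ge\beta\bigl(\binom d2-23d\bigr)$.
\end{theorem}

We will perturb $Y_0=kI-\one\one^\tp$ in imaginary directions, using one linear order on $[d]$ for each imaginary unit. Let $q=\beta-1$. Given orders $<_1,\dots,<_q$ and a triple $\Delta\subseteq[d]$, let $o_a(\Delta)$ be the pair consisting of the first and last elements of $\Delta$ under $<_a$. Let $V$ be the space of tuples $h=(w,c^1,\dots,c^q)$ of real functions on the unordered pairs in $[d]$, and define
\[
\mu_\Delta(h)\coloneqq\sum_{\{i,j\}\subset\Delta}w_{ij}-\sum_{a=1}^qc^a_{o_a(\Delta)}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:orders}
For $q=1$ or $3$, the orders can be chosen so that the forms $\mu_\Delta$ span a space of dimension at least $(q+1)\bigl(\binom d2-23d\bigr)$.
\end{lemma}

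\begin{proof}[Proof of Theorem~\ref{thm:herm}]
Fix such orders, and let $\mathrm i_1,\dots,\mathrm i_q$ be the standard imaginary units of $\F$. Let $A^a$ be the real skew-symmetric matrix with $A^a_{ij}=1$ for $i<_aj$. For $h\in V$, define real matrices with zero diagonal by
\[
B^a_{ij}=A^a_{ij}c^a_{ij},\qquad W_{ij}=\frac2k\Bigl((k-2)w_{ij}+\sum_ac^a_{ij}\Bigr).
\]
With $\gamma=qk^{-2}\sum_{r=1}^k(k+1-2r)^2$, we obtain affine maps $\Phi_t:V\to\Sym^d$,
\[
\Phi_t(h)=Y_0+t^2\sum_a\mathrm i_a(A^a+tB^a)+t^4(\gamma I+tW).
\]

Fix $h$ and a $k$-set $S$, and let $u=\one/\sqrt k\in\R^S$. If $i$ is the $r_i$th element of $S$ under $<_a$, then $(A^a_S\one)_i=k+1-2r_i$. Hence $\gamma=k^{-1}\sum_a\|A^a_Su\|_2^2$ for every $S$. Moreover,
\begin{equation}\label{eq:AB}
\langle A^a_S\one,B^a_S\one\rangle=2\sum_{i,j\in S,\ i<_aj}(r_j-r_i)c^a_{ij}=2\sum_{\{i,j\}\subset S}c^a_{ij}+2\sum_{\Delta\subseteq S}c^a_{o_a(\Delta)},
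\end{equation}
because $r_j-r_i-1$ is the number of triples $\Delta\subseteq S$ with $o_a(\Delta)=\{i,j\}$.

We have $(Y_0)_S=k(I-uu^\tp)$. In a real orthonormal basis that starts with $u$, the submatrix $\Phi_t(h)_S$ therefore has the form
\[
\begin{bmatrix}\alpha&v^*\\v&kI+O(t^2)\end{bmatrix},\qquad\alpha=t^4\gamma+t^5u^\tp W_Su,\qquad\|v\|_2^2=t^4\sum_a\|(A^a_S+tB^a_S)u\|_2^2+O(t^8).
\]
Here we used the skew-symmetry of $A^a$ and $B^a$. For small $t$, this submatrix is positive semidefinite if and only if its scalar Schur complement $\alpha-\|v\|_2^2/k+O(t^6)$ is nonnegative. The terms in $t^4$ cancel by the choice of $\gamma$, leaving $t^5\lambda_S(h)+O(t^6)$, where
\[
\lambda_S(h)=u^\tp W_Su-\frac2k\sum_a\langle A^a_Su,B^a_Su\rangle\overset{(a)}=\frac4{k^2}\sum_{\Delta\subseteq S}\mu_\Delta(h).
\]
Step (a) uses \eqref{eq:AB} and the fact that each pair in $S$ lies in $k-2$ triples of $S$.

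By Lemma~\ref{lem:got} with $s=3$, the $\lambda_S$ have the same span as the $\mu_\Delta$. They are all positive when $w\equiv1$ and every $c^a\equiv0$. Proposition~\ref{prop:lower}(ii) now applies to $((\psd d)_k)^*$, and Lemma~\ref{lem:orders} and \eqref{eq:dim} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu=\nu((\psd d)_k)$. By Theorem~\ref{thm:acyclic}, \eqref{eq:dim}, and \eqref{eq:barrier}, we have $d\le\nu\le M$. If $k=1$ or $d$, then $M=d$. If $k=d-1\ge2$, Theorem~\ref{thm:top} gives $M-\nu\le\sqrt{2d}\le\sqrt{2M}$.

Let $2\le k\le d-2$. Then $M\ge\nu>\binom d2$ by Theorem~\ref{thm:mid}, so $d\le2\sqrt M$. If $\F=\R$ or $k\in\{2,d-2\}$, then $M\le\binom d2+d$ and $M-\nu\le d$. In the remaining cases Theorem~\ref{thm:herm} gives $M-\nu\le d+23\beta d\le93d$.
\end{proof}

\section{Norm cones}

Let $n=d-1$ and let $\|\cdot\|$ be a \emph{symmetric} norm on $\R^n$, i.e., one invariant under permutations and sign changes. Its $k$th order cone in \cite{DL} is
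\[
\mathsf N^d_k\coloneqq\sum_{S\subseteq[n],\ |S|=k-1}\{(t,x):\|x\|\le t,\ \operatorname{supp}x\subseteq S\}.
\]
For the Euclidean norm, $\mathsf N^d_d$ is the second-order cone, whose parameter is $2$, and $\mathsf N^d_k$ is the epigraph of the $(k-1)$-support norm of \cite{AFS}. Already one level below the second-order cone, the parameter is as large as \eqref{eq:dim} permits.

\begin{theorem}\label{thm:norm}
For every symmetric norm and all $2\le k\le d-1$, we have $\nu(\mathsf N^d_k)=d$.
\end{theorem}

The case $k=2$ is the $\ell_1$ norm cone, for which the result is Hildebrand's \cite{Hil13}. The general case rests on the following lemma.

\begin{lemma}\label{lem:sym}
Let $n\ge2$ and $c>0$. Let $D\subseteq\{x\in\R^n_+:\sum_ix_i=c\}$ be nonempty, compact, convex, and invariant under permutations. If every extreme point of $D$ has a zero coordinate, then $D$ has a chain of $n$ distinct nonempty faces.
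\end{lemma}
\begin{proof}
Let $m=\max_{x\in D}x_1>0$. If $m=c$, as is forced when $n=2$, then $D$ is the whole simplex. Otherwise the face $\{x\in D:x_1=m\}$ equals $\{m\}\times D'$, where $D'$ satisfies the hypotheses with $n-1$ and $c-m$. This face is proper, since a permutation of an extreme point has $x_1=0$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The cone $\mathsf N^d_k$ is generated by $\{1\}\times B$, where $B$ is the convex hull of the vectors of norm at most $1$ with at most $k-1<n$ nonzero coordinates. Let $D$ be the proper face of $B$ on which $\sum_ix_i$ is largest. By sign invariance $D\subseteq\R^n_+$, so Lemma~\ref{lem:sym} applies. The cones over its $n$ faces, together with $\{0\}$ and $\mathsf N^d_k$, show that $\ell(\mathsf N^d_k)\ge n+1=d$. Now use Proposition~\ref{prop:lower}(i) and \eqref{eq:dim}.
\end{proof}

\section{Self-concordance}\label{sec:sc}

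It remains to prove Theorem~\ref{thm:tree}. When $T$ is a clique tree of a chordal graph, $e^{-f_T}$ is the classical formula for the largest determinant of a positive definite completion \cite{GJSW,BJL}, and $f_T$ is the known barrier for completable matrices \cite{ADV}. Our matrices $Y$ need not have any positive semidefinite completion. We get around this by duplicating indices until $T$ becomes a clique tree, and then follow the classical argument.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
List $J$ as $S_1,\dots,S_m$ so that each $S_a$ with $a\ge2$ has exactly one earlier neighbor $S_{a'}$ in $T$. Let $R_1=\varnothing$ and $R_a=S_a\cap S_{a'}$, so that
\[
f_T(Y)=-\sum_{a=1}^m\log\frac{\det Y_{S_a}}{\det Y_{R_a}}.
\]
Let $N_a$ be a new copy of $S_a\setminus R_a$, and let $U$ be the disjoint union of the $N_a$. Then $|U|=n_T$. Define copies $\tilde S_a\subseteq U$ of the $S_a$ inductively by $\tilde S_a=\tilde R_a\cup N_a$, where $\tilde R_1=\varnothing$ and $\tilde R_a$ is the copy of $R_a$ inside $\tilde S_{a'}$. Let $L$ be the space of Hermitian matrices $Z$ indexed by $U$ for which some $Y\in\Sym^d(J)$ satisfies $Z_{\tilde S_a}=Y_{S_a}$ for all $a$. This $Y$ is unique, so $\Pi(Z)\coloneqq Y$ defines a linear map on $L$.

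We first show that if all $Y_S\succ0$, then
\begin{equation}\label{eq:min}
f_T(Y)=\min\{-\log\det Z:Z\in L,\ Z\succ0,\ \Pi(Z)=Y\}.
\end{equation}
Fix $a$, and write $O=N_1\cup\dots\cup N_{a-1}$, $R=\tilde R_a\subseteq O$, and $N=N_a$. For any feasible $Z$,
\begin{equation}\label{eq:schur}
Z_N-Z_{NO}Z_O^{-1}Z_{ON}\preceq Z_N-Z_{NR}Z_R^{-1}Z_{RN}.
\end{equation}
The determinants of the left sides multiply to $\det Z$. The right side is the Schur complement of $Y_{R_a}$ in $Y_{S_a}$. Hence $-\log\det Z\ge f_T(Y)$.

To attain equality, we build a matrix $Z(Y)$ inductively. Suppose that $Z_O\succ0$ has been defined, so that already $Z_R=Y_{R_a}$. Copy $Z_N$ and $Z_{NR}$ from $Y_{S_a}$, and set $Z_{NO}=Z_{NR}Z_R^{-1}Z_{RO}$, which agrees with $Z_{NR}$ on the columns in $R$. Then \eqref{eq:schur} is an equality, and so $Z_{O\cup N}\succ0$. This proves \eqref{eq:min}, with a minimizer $Z(Y)$ that is smooth in $Y$.

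Next we apply the usual argument for partial minimization. Let $g=-\log\det$, which is convex and self-concordant over each $\F$. For $H\in\Sym^d(J)$, let $Z_t=Z(Y+tH)$ and $\phi(t)=f_T(Y+tH)=g(Z_t)$. By \eqref{eq:min} and its derivative in $t$, every $X\in\ker\Pi$ satisfies
\[
g'(Z_t)[X]=0,\qquad g''(Z_t)[\dot Z_t,X]=0.
\]
Since $\Pi(Z_t)$ is affine in $t$, we have $\ddot Z_t\in\ker\Pi$. Therefore
\[
\phi''(t)=g''(Z_t)[\dot Z_t,\dot Z_t],\qquad\phi'''(t)=g'''(Z_t)[\dot Z_t,\dot Z_t,\dot Z_t],
\]
and $f_T$ inherits convexity and self-concordance from $g$.

Finally, $f_T$ is logarithmically homogeneous of degree $n_T$. If $Y$ tends to a boundary point, the least eigenvalue of the $Y_S$, minimized over $S$, tends to $0$, and hence so does the least eigenvalue of $Z(Y)$. The trace of $Z(Y)$ stays bounded, so $\det Z(Y)\to0$ and $f_T(Y)\to+\infty$.
\end{proof}

\section{Appendix}

We construct the orders used for Theorem~\ref{thm:herm}.

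\begin{proof}[Proof of Lemma~\ref{lem:orders}]
We may assume $d\ge48$, as the bound is otherwise vacuous. Let $n=\lfloor(d-q-1)/2^q\rfloor$. Call $2^qn$ of the indices \emph{ordinary}, and label them bijectively by a color $\chi\in\{0,1\}^q$ and a level in $[n]$. The remaining indices are \emph{special}. There are at least $q+1$ and at most $q+2^q\le11$ of them, and we name $q+1$ of them $z_0,\dots,z_q$. The order $<_a$ lists, with ties broken arbitrarily:
\begin{itemize}
\item the ordinary indices with $\chi_a=0$, by increasing level;
\item then $z_a$;
\item then the ordinary indices with $\chi_a=1$, by increasing level;
\item then the other special indices.
\end{itemize}

Call a pair \emph{near} if it contains a special index or its levels differ by at most $1$. An ordinary index has at most $3\cdot2^q\le24$ ordinary near partners, so there are at most $11d+12d=23d$ near pairs. Suppose that $\mu_\Delta(h)=0$ for all $\Delta$ and that all components of $h$ vanish on near pairs. We show that $h=0$. The common kernel of the $\mu_\Delta$ then has dimension at most $23(q+1)d$, which proves the lemma.

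Let $i\ne j$ be ordinary. For $\Delta=\{i,j,z_0\}$, every $o_a(\Delta)$ contains $z_0$, so $\mu_\Delta(h)=w_{ij}$. Thus $w=0$.

Next suppose $\chi_a(i)\ne\chi_a(j)$, and take $\Delta=\{i,j,z_a\}$. Then $o_a(\Delta)=\{i,j\}$, while $o_b(\Delta)$ contains $z_a$ for $b\ne a$. Hence
\begin{equation}\label{eq:split}
c^a_{ij}=0\qquad\text{whenever }\chi_a(i)\ne\chi_a(j).
\end{equation}

Lastly suppose that $\chi_a(i)=\chi_a(j)$ and the pair is not near, with $j$ on the higher level. Choose $l$ on the level just above that of $i$, with $\chi_a(l)=\chi_a(i)$ and $\chi_b(l)\ne\chi_b(i)$ for all $b\ne a$. For $\Delta=\{i,l,j\}$ we have $o_a(\Delta)=\{i,j\}$. For $b\ne a$, the first element of $\Delta$ under $<_b$ has $\chi_b=0$ and the last has $\chi_b=1$, so $c^b_{o_b(\Delta)}=0$ by \eqref{eq:split}. Now $\mu_\Delta(h)=0$ gives $c^a_{ij}=0$.
\end{proof}

\end{document}
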